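# Two view learning: the label complexity of SVM-2K

Claude

*Autonomous unpublished manuscript*

## Abstract

SVM-2K learns a linear function on each of two views and requires the two to agree in the 1-norm. It was proposed in place of kernel Canonical Correlation Analysis (KCCA) followed by a Support Vector Machine (SVM). We determine how many labels it needs, up to logarithmic factors, for every pair of kernels and every pool of paired data. Let $k$ be the largest number of strongly correlated directions that KCCA can find after reweighting the data, and let $r$ be the ratio of the peak disagreement to the permitted average. Distribution-free learning requires order $k$ labels, order $k\log r$ suffice, and SVM-2K is optimal up to logarithms. Presenting the examples in adversarial order costs only one further logarithm. An SVM with the ordinary KCCA kernel needs at most order $kr$ labels, up to logarithms. The factors $\log r$ and $r$ are both sharp, and SVM-2K can need exponentially fewer labels than an SVM with any kernel chosen without labels. We also compute the Rademacher complexity of SVM-2K to within an optimal square-root logarithm.

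## 1 Introduction

A second view of the data can stand in for labels. If either view suffices for a task, good predictors on the two views must nearly agree, and unlabelled pairs exclude those that do not. The basic question is how many labels are still needed after this exclusion.

For agreement in the 2-norm there is a spectral theory. Rosenberg and Bartlett [20] computed the Rademacher complexity of the agreeing functions, and Sindhwani and Rosenberg [21] identified these functions with a ball of a single kernel. Kakade and Foster [15] showed how to exploit agreement by shrinking along the canonical directions. Related spectral results hold for contrastive learning [10, 14]. In all of this work a kernel can be fixed before any label is seen.

Farquhar, Hardoon, Meng, Shawe-Taylor and Szedmak [8] doubted that directions fixed in this way would suit the classification task. Their SVM-2K imposes agreement while the classifier is trained, and measures it in the 1-norm. The resulting class is not a kernel ball, and they estimated its complexity numerically. General bounds for agreeing predictors [22] likewise leave the complexity of the restricted class to be evaluated. As far as we know, no characterisation of it has been given.

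We show that the answer is again spectral, provided that the pairs may be reweighted. Each task has its own good weighting, which discounts the pairs on which its two predictors disagree. SVM-2K pays a logarithmic factor for not knowing this weighting. A kernel fixed in advance can pay the exponential of that factor. The main step is a martingale argument that turns any long sequence of forced mistakes into a single weighting with many correlated directions.

Several ingredients have precedents. Writing a 1-norm as a minimum of weighted 2-norms is standard [18], and estimates like our Rademacher bound are related to change of density and $K$-convexity in Banach spaces [19]. A square-root logarithm is known for convex combinations of kernels [6], and upper bounds for total variation have been obtained from a fixed pseudo-inverse [13]. The geometry of shattering by linear functions is studied in [17]. Martingale inequalities relate online regret to Rademacher complexity in [9]. This does not give the dimension that we seek, since a one-dimensional class can have arbitrarily large Rademacher complexity. Mistake bounds for the special case of graphs appear in [5, 12], and our online algorithm is a relative of the interpolation method of [12]. The lower bound for kernels follows the ideas of [3, 24].

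Section 2 defines weighted KCCA and Section 3 states the results. Section 4 recalls the background theory and gives the proofs.

## 2 Weighted KCCA algorithm

Let $\phi_A,\phi_B$ be bounded feature maps with kernels $\kappa_A,\kappa_B$, any biases being absorbed as constant features. For $w=(w_A,w_B)$ the prediction and the disagreement are

$$f_w(x)=\langle w,\phi(x)\rangle,\qquad \Delta_w(x)=\langle w,\psi(x)\rangle,$$

where $\phi=\frac12(\phi_A,\phi_B)$ and $\psi=(\phi_A,-\phi_B)$.

Agreement is measured on a *pool* $P$, which is any probability distribution on pairs. It may be the training sample as in [8], a separate paired corpus, or the population. Labelled inputs come from an arbitrary set $X$. For $C,D>0$ put

$$\mathcal F=\{w:\ \|w\|\le C,\ \ \mathbb E_P|\Delta_w|\le D\}.$$

Up to a factor $\sqrt2$ in $C$, this is the class $\mathcal F_{C,D}$ to which [8] reduces the analysis of SVM-2K. We use the constrained form of the algorithm, which minimises the empirical hinge loss of $f_w$ at margin $\gamma$ over $\mathcal F$.

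A *weighting* is a function $\rho$, bounded away from zero, with $\mathbb E_P\rho=1$. It defines a Hilbert norm

$$\|w\|_\rho^2=\frac{\|w\|^2}{C^2}+\frac1{D^2}\,\mathbb E_P\!\left[\frac{\Delta_w^2}{\rho}\right]=:\langle w,Q_\rho w\rangle .$$

By Cauchy–Schwarz,

$$\|w\|_\rho\le1\ \Longrightarrow\ w\in\mathcal F. \tag{1}$$

Conversely, each $w\in\mathcal F$ has $\|w\|^2_\rho\le3$ for its own weighting $\rho\propto|\Delta_w|+D$.

The kernel of this norm is $\kappa_\rho(x,x')=\langle\phi(x),Q_\rho^{-1}\phi(x')\rangle$. If $P$ is uniform on $z_1,\dots,z_N$, with kernel matrices $K_A,K_B$, the Woodbury identity gives

$$\kappa_\rho(x,x')=\frac{C^2}{4}\Big[(\kappa_A+\kappa_B)(x,x')-b(x)^\top\Big(K_A+K_B+\tfrac{ND^2}{C^2}\operatorname{diag}\rho\Big)^{-1}b(x')\Big], \tag{2}$$

where $b_i(x)=(\kappa_A-\kappa_B)(x,z_i)$.

Given $\rho$ and a finitely supported distribution $\nu$ on $X$, *weighted KCCA* solves the eigenproblem with Rayleigh quotient $\mathbb E_\nu f_w^2/\|w\|_\rho^2$.

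**Definition 1.** *The correlation dimension $k=k(\gamma)$ is the largest number of eigenvalues at least $\gamma^2$, over all $\rho$ and $\nu$. Equivalently, it is the largest dimension of a subspace on which $\mathbb E_\nu f_w^2\ge\gamma^2\|w\|_\rho^2$ for some $\rho,\nu$.*

With $\nu=P$, $\rho=\mathbf 1$ and no norm constraint, this is ordinary KCCA. A canonical correlation $s$ gives the eigenvalue $D^2(1+s)/(4(1-s))$, so we are counting correlations above roughly $1-D^2/(2\gamma^2)$.

The remaining notation is

$$r=\sup_{w\in\mathcal F}\frac{\|\Delta_w\|_{L_\infty(P)}}D,\qquad M=\sup_{w\in\mathcal F,\,x\in X}|f_w(x)|,\qquad \Lambda=\lceil\ln(2+r)\rceil,\qquad L=\ln\Big(e+\frac M\gamma\Big).$$

We have $r\le N$ for a uniform pool of $N$ pairs, and $r\le\sqrt2\,C/D$ for normalised kernels and any pool. By (1) the eigenvalues sum to $\mathbb E_\nu\kappa_\rho(x,x)\le M^2$, so

$$k\le M^2/\gamma^2. \tag{3}$$

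The letter $c$ denotes positive absolute constants.

## 3 Main results

Let $h=h(\gamma)$ be the largest number of points of $X$ that $\mathcal F$ *shatters*, meaning that every labelling of them is attained with margin $\gamma$. Call a distribution on $X\times\{\pm1\}$ *realisable* if some $w\in\mathcal F$ has $yf_w(x)\ge\gamma$ almost surely. Let $e^*(\ell)$ be the minimax expected error over realisable distributions from $\ell$ labelled examples. The minimum is over all learners, and they may know $P$.

**Theorem 1.** *For all kernels and all $P,X,C,D,\gamma$,*

$$k/14\ \le\ h\ \le\ c\,\Lambda\,(k+1).$$

*Consequently*

$$c\min\Big\{1,\frac{k-14}{\ell}\Big\}\ \le\ e^*(\ell)\ \le\ \frac{c\,\Lambda(k+1)}{\ell}.$$

*For every realisable distribution and $\ell\ge2$, with probability at least $1-\delta$ the error of SVM-2K is at most $c\,\big(\Lambda(k+1)\ln^2\ell+\ln(1/\delta)\big)/\ell$.*

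The same dimension governs online learning, where an adversary chooses each input after seeing the earlier predictions.

**Theorem 2.** *Put $H=\Lambda L(k+1)$.*

*(a) On sequences labelled with margin $\gamma$ by some $w\in\mathcal F$, the optimal mistake bound lies between $k/14$ and $cH$.*

*(b) Suppose that the value $f_{w^*}(x)$ of a target $w^*\in\mathcal F$ is revealed after each prediction, and that an error of at least $\gamma$ is a mistake. Predict with the minimiser of*

$$\Omega(w)=\frac{\|w\|^2}{C^2}+\mathbb E_P\,\omega\Big(\frac{\Delta_w}D\Big),\qquad \omega(u)=(1+|u|)\ln(1+|u|)-|u|,$$

*among the $w\in\mathcal F$ that interpolate the past mistakes. This makes at most $cH\ln(2H)$ mistakes, while every deterministic learner can be forced to make $k/14$.*

For a finite pool, each update in (b) is a finite convex program. The factor $L$ in (a) is already needed for half-planes, where the adversary can run a binary search on the angle.

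We next compare with learning in two stages. A *two stage learner of width $m$* chooses functions $g_1,\dots,g_m$ using the pool, the training inputs and random bits, but no labels. It then outputs $\operatorname{sign}(\alpha_0+\sum_j\alpha_jg_j)$, with coefficients chosen in any way. An SVM with any kernel chosen without labels has width $\ell$.

**Theorem 3.** *(a) The ball $\{\|w\|_{\mathbf 1}^2\le1+r\}$ of the unweighted KCCA kernel contains $\mathcal F$ and shatters at most $4(1+r)(k+1)$ points.*

*(b) For every $p\ge2$ there is an instance with $k\le16$, $p\le r\le3p$ and $h\ge\lfloor\log_2p\rfloor$. On it, every two stage learner of width at most $p/100-1$ has expected error at least $1/5$ for some realisable distribution whose input marginal is $P$.*

| | Every instance, at most | Instance of Theorem 3(b) |
|---|---|---|
| Points shattered by SVM-2K | $c(k+1)\ln(2+r)$ | order $\log r$ |
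| Points shattered by the KCCA kernel ball | $c(k+1)(1+r)$ | every label-free kernel needs $\Omega(r)$ labels |

Table 1: The cost of not knowing the weighting.

Finally we evaluate the quantity that was left to numerical estimation in [8].

**Theorem 4.** *Let $P$ be uniform on $N$ pairs and fix inputs $x_1,\dots,x_\ell$. Let $\tau$ be the maximum of the concave function $\sum_j\kappa_\rho(x_j,x_j)$ over weightings $\rho\ge1/2$. The maximiser gives explicit features $v,u_1,\dots,u_N$ such that*

$$\mathcal G=\Big\{\langle a,v(\cdot)\rangle+\sum_i\alpha_iu_i(\cdot):\ \|a\|\le1,\ \|\alpha\|_1\le1\Big\}$$

*contains every $f_w$ with $w\in\mathcal F$, and*

$$\frac{\sqrt{2\tau}}{\ell}\ \le\ \hat R_\ell(\mathcal F)\ \le\ \hat R_\ell(\mathcal G)\ \le\ \frac{2\sqrt\tau}{\ell}\Big(1+2\sqrt{\ln 2N}\Big).$$

*The order $\sqrt{\ln N}$ cannot be reduced.*

Features chosen without labels therefore nearly match the Rademacher complexity of SVM-2K, provided that the second stage has one feature per pair and penalises these in the 1-norm.

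Reweighting is essential to these results, since second moments alone do not determine the answer. Take linear kernels on $\mathbb R^p$, $X=\{(e_i,e_i)\}$, $\gamma=1$, $D=p^{-1/2}$ and $C=\sqrt{2p}$. If the pool is uniform on the pairs $(\pm e_i,0)$ and $(0,\pm e_i)$, the constraint is $\|w_A\|_1+\|w_B\|_1\le2\sqrt p$, so $h=\lfloor\sqrt p\rfloor$. Replacing $\pm e_i$ by a uniform element of $\{\pm p^{-1/2}\}^p$ preserves all first and second moments, and hence ordinary KCCA. Khintchine's inequality now gives $\|(w_A+w_B)/2\|\le\sqrt2$, so $h\le2$.

## 4 Background theory

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

**Definition 2.** *The empirical Rademacher complexity is $\hat R_\ell(\mathcal F)=\mathbb E\sup_{w\in\mathcal F}|\frac2\ell\sum_j\sigma_jf_w(x_j)|$. A shattered tree of depth $T$ consists of points $x_t=x_t(\sigma_{<t})\in X$ and vectors $w(\sigma)\in\mathcal F$, $\sigma\in\{\pm1\}^T$, with $\sigma_tf_{w(\sigma)}(x_t)\ge\gamma$ for all $t$ and $\sigma$.*

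Since $\mathcal F$ is convex and symmetric, $h$ is its usual fat-shattering dimension. Indeed, replacing $w(\sigma)$ by $(w(\sigma)-w(-\sigma))/2$ removes any offsets. We use the following known results.

**Theorem 5.** *(i) [1, 11] $c\min\{1,(h-1)/\ell\}\le e^*(\ell)\le h/(\ell+1)$.*

*(ii) [2, Chapters 12–13] For $\ell\ge2$, with probability at least $1-\delta$ every $w\in\mathcal F$ with margin $\gamma$ on the sample has error at most $c((h(\gamma/16)+1)\ln^2\ell+\ln(1/\delta))/\ell$.*

*(iii) [1] The optimal deterministic mistake bound is the largest depth of a shattered tree.*

**Theorem 6.** *Let $Y_0,\dots,Y_n$ be a real martingale.*

*(i) [7] If it is nonnegative, then $\mathbb E\max_tY_t\le\frac e{e-1}(1+\mathbb E\,Y_n\ln^+Y_n)$.*

*(ii) [4] For $\lambda>0$, $\Pr\{\sum_t(Y_t-Y_{t-1})^2>\lambda^2\}\le3\,\mathbb E|Y_n|/\lambda$.*

If $Y_0=1$, then (i) and $y\ln^+y\le y\ln y+1/e$ give

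$$\mathbb E\max_tY_t\le3\,(1+\mathbb E\,Y_n\ln Y_n). \tag{4}$$

### 4.1 Analysing the weighted norms

Call points $x_1,\dots,x_n\in X$ *$a$-free* if there are a weighting $\rho$ and vectors $v_1,\dots,v_n$ with

$$f_{v_i}(x_j)=\gamma\,\delta_{ij},\qquad \sum_i\|v_i\|_\rho^2\le a.$$

**Lemma 1.** *(i) If $n$ points are $a$-free and $a\ge1/2$, then $n<2a(2k+1)$.*

*(ii) Some $\lfloor k/4\rfloor$ points are $\frac13$-free.*

*(iii) For $0<\theta\le1$, $k(\theta\gamma)\le c\,\theta^{-2}(k(\gamma)+1)$.*

*Proof.* (i) Keep the $n'=\lfloor n/(2a)\rfloor$ vectors of smallest norm. We may assume $n'\ge1$. Their Gram matrix in the $\rho$ inner product has trace at most $1/2$, so at least $n'/2$ of its eigenvalues are at most $1/n'$. Let $\nu$ be uniform on the retained points. For $\alpha$ in the span of the corresponding eigenvectors, $w=\sum_i\alpha_iv_i$ satisfies

$$\gamma^2\|w\|_\rho^2\le\gamma^2\|\alpha\|^2/n'=\mathbb E_\nu f_w^2 .$$

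Hence $n'\le2k$.

(ii) Put $n=\lfloor k/4\rfloor$ and take a $k$-dimensional subspace as in Definition 1, with inner product $\mathbb E_\nu f_wf_{w'}$. Let $u(x)$ represent evaluation at $x$ in this space, so that $\mathbb E_\nu\,u\otimes u=I$. Choose $n$ points in the support of $\nu$ to maximise the Gram determinant of the $u(x_i)$.

Fix $i$. The squared distance of $u(x)$ from the span of the other $n-1$ vectors has $\nu$-mean $k-n+1\ge3n$, and $x_i$ maximises it. A multiple $v_i$ of the component of $u(x_i)$ orthogonal to that span therefore has $f_{v_i}(x_j)=\gamma\delta_{ij}$ and $\mathbb E_\nu f_{v_i}^2\le\gamma^2/(3n)$. So $\|v_i\|_\rho^2\le1/(3n)$.

(iii) Apply (ii) at margin $\theta\gamma$, divide the vectors by $\theta$, and apply (i) with $a=\theta^{-2}$. ∎

For online learning we need a version that places no condition on the entries on one side of the diagonal.

**Lemma 2.** *Let $a\ge1$ and $b\ge0$. Suppose that points $x_1,\dots,x_m\in X$, vectors $d_1,\dots,d_m$ and a weighting $\rho$ satisfy $\sum_t\|d_t\|_\rho^2\le a$ and, for each $s$,*

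$$|f_{d_s}(x_s)|\ge\gamma,\qquad \sum_{t>s}f_{d_t}(x_s)^2\le b\,f_{d_s}(x_s)^2 .$$

*Then $m\le c_{a,b}\,L(k+1)$, where $c_{a,b}$ depends only on $a$ and $b$.*

*Proof.* Put $Z_{st}=f_{d_t}(x_s)/f_{d_s}(x_s)$ and $\beta=\ln(1+\frac1{1+b})$. Let $g,\xi$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $Y=Zg+\xi$. Given $g_{<s}$, the coordinate $Y_s$ is a known constant plus $g_s$ plus independent Gaussian noise of variance at most $1+b$. The chain rule for mutual information gives

$$\ln\det(I+ZZ^\top)=2I(g;Y)\ge2\sum_sI(g_s;Y_s\mid g_{<s})\ge\beta m. \tag{5}$$

We now bound this determinant from above by an information gain in the sense of [23]. Work in the $\rho$ inner product. Let $z_s$ represent the functional $w\mapsto f_w(x_s)/f_{d_s}(x_s)$, and put $U=\sum_sz_s\otimes z_s$ and $V=\sum_td_t\otimes d_t$. For $\eta>0$,

$$\begin{aligned}\det(I+ZZ^\top)=\det(I+UV)&\le\det\big(I+U(\eta I+V)\big)\\&=\det\big((I+V/\eta)^{-1}+\eta U\big)\det(I+V/\eta)\\&\le\det(I+\eta U)\,e^{a/\eta}.\end{aligned}$$

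Let $\gamma^2\lambda_1,\dots,\gamma^2\lambda_m$ be the leading eigenvalues of weighted KCCA with $\nu$ uniform on the $m$ points. Since $|f_{d_s}(x_s)|\ge\gamma$, the eigenvalues of $U$ are at most $m\lambda_i$. Taking $\eta=2a/(\beta m)$ and using (5), we obtain

$$\sum_{i=1}^m\ln(1+2a\lambda_i/\beta)\ge\beta m/2 .$$

Put $\theta^2=\beta^2/(8a)$. The terms with $\lambda_i<\theta^2$ contribute at most $\beta m/4$. There are at most $k(\theta\gamma)$ other terms, and each has $\lambda_i\le M^2/\gamma^2$. Lemma 1(iii) completes the proof. ∎

### 4.2 Finding the weighting

Different members of $\mathcal F$ need different weightings. The next lemma shows that one weighting serves a long run of the increments of any martingale in $\mathcal F$. For a map $w:\{\pm1\}^T\to\mathcal F$, put $d_t=\mathbb E[\sigma_tw\mid\sigma_{<t}]$, so that

$$\mathbb E[w\mid\sigma_{\le t}]-\mathbb E[w\mid\sigma_{<t}]=\sigma_td_t .$$

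**Lemma 3.** *There is an interval $I$ of $\lfloor T/\Lambda\rfloor$ indices such that, with probability at least $1/2$ over $\sigma$, some weighting $\rho$ satisfies $\sum_{t\in I}\|d_t\|_\rho^2\le2000$.*

*Proof.* Draw $z\sim P$ independently of $\sigma$, and let

$$Y^\pm=1+\frac{\max\{\pm\Delta_{w(\sigma)}(z),0\}}D,\qquad Y_t^\pm=\mathbb E[Y^\pm\mid z,\sigma_{\le t}].$$

Then $1\le Y^\pm\le1+r$ and $\mathbb E(Y^++Y^-)\le3$. Write the increments of $Y_t^\pm$ as $\sigma_t\delta_t^\pm$, so that $\Delta_{d_t}(z)=D(\delta_t^+-\delta_t^-)$.

The quantity $\mathbb E\sum_\pm Y_t^\pm\ln Y_t^\pm$ is nondecreasing in $t$ and lies in $[0,3\Lambda]$. Among $\Lambda$ disjoint intervals of length $\lfloor T/\Lambda\rfloor$ there is therefore one, $I=(t_0,t_1]$, over which it rises by at most 3.

This has two consequences. First, $\varphi(y)=y\ln y$ satisfies

$$\tfrac12\big(\varphi(y+\delta)+\varphi(y-\delta)\big)-\varphi(y)\ge\frac{\delta^2}{2y}\qquad(|\delta|<y),$$

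because all its even derivatives are positive. Hence

$$\mathbb E\sum_\pm\sum_{t\in I}\frac{(\delta_t^\pm)^2}{Y_{t-1}^\pm}\le6 .$$

Second, apply (4) to $Y_t^\pm/Y_{t_0}^\pm$ conditionally on $(z,\sigma_{\le t_0})$, multiply by $Y_{t_0}^\pm$ and take expectations. Since $\mathbb E\sum_\pm Y^\pm_{t_1}\ln(Y^\pm_{t_1}/Y^\pm_{t_0})$ is the rise over $I$, this gives

$$\mathbb E\sum_\pm\max_{t_0\le t\le t_1}Y_t^\pm\le3(3+3)=18 .$$

Let $S(z)=(\sum_{t\in I}\Delta_{d_t}(z)^2)^{1/2}$. The triangle and Cauchy–Schwarz inequalities give $\mathbb ES\le D\sqrt{6\cdot18}<11D$. Orthogonality of martingale increments gives $\mathbb E\sum_t\|d_t\|^2\le C^2$.

By Markov's inequality, with probability at least $1/2$ over $\sigma$ we have both $\mathbb E_PS\le44D$ and $\sum_t\|d_t\|^2\le4C^2$. For such $\sigma$ take $\rho=(S+D)/\mathbb E_P(S+D)$. Then

$$\sum_{t\in I}\|d_t\|_\rho^2\le4+\frac{\mathbb E_PS\cdot\mathbb E_P(S+D)}{D^2}\le4+44\cdot45<2000 .\qquad∎$$

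### 4.3 Label complexity of $\mathcal F$

We first recall that shattering implies exact interpolation [17]. Suppose that a closed bounded convex set of weight vectors shatters $x_1,\dots,x_n$. Its image under $w\mapsto(f_w(x_j))_j$ is compact and convex, with support function at least $\gamma\|\cdot\|_1$. The image therefore contains $[-\gamma,\gamma]^n$, and we may choose $w(\sigma)$ in the set with

$$f_{w(\sigma)}(x_j)=\gamma\sigma_j\quad\text{for all }j. \tag{6}$$

*Proof of Theorem 1.* Take $T$ shattered points and choose $w(\sigma)\in\mathcal F$ as in (6). Then $f_{d_t}(x_j)=\gamma\delta_{tj}$ for every $\sigma$. By Lemma 3, some $\lfloor T/\Lambda\rfloor$ of the points are 2000-free. Lemma 1(i) gives $T\le c\Lambda(k+1)$.

For the lower bound, take $n=\lfloor k/4\rfloor$ points and their vectors from Lemma 1(ii). Since $\mathbb E\|\sum_i\sigma_iv_i\|_\rho^2\le1/3$, (1) shows that $\mathcal F$ attains at least two thirds of their labellings with margin $\gamma$. By the Sauer–Shelah lemma it shatters at least $n/2$ of them, and $n/2\ge k/14$ when $k\ge4$. If $1\le k\le3$, then Definition 1 and (1) give some $w\in\mathcal F$ and $x\in X$ with $|f_w(x)|\ge\gamma$, so $h\ge1$.

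The bounds on $e^*$ now follow from Theorem 5(i). On a realisable sample SVM-2K has zero hinge loss, so Theorem 5(ii) applies. By the first part and Lemma 1(iii), $h(\gamma/16)\le c\Lambda(k(\gamma)+1)$. ∎

### 4.4 Mistake bounds

*Proof of Theorem 2(a).* A shattered set gives a shattered tree, which proves the lower bound.

For the upper bound take a shattered tree of depth $T$, and let $I$ be the interval of Lemma 3. Given $\sigma_{<s}$, the point $x_s$ is fixed and $f_{w(\sigma)}(x_s)$ has sign $\sigma_s$. Therefore

$$f_{d_s}(x_s)=\mathbb E\big[\,|f_{w(\sigma)}(x_s)|\ \big|\ \sigma_{<s}\big]\ge\gamma .$$

Under the same conditioning, the martingale generated by $f_{w(\sigma)}(x_s)$ has increments $\sigma_tf_{d_t}(x_s)$ for $t\ge s$. Call $s$ *bad* if

$$\sum_{t>s}f_{d_t}(x_s)^2>900\,f_{d_s}(x_s)^2 .$$

By Theorem 6(ii), each $s$ is bad with probability at most $1/10$. So more than half of $I$ is bad with probability at most $1/5$.

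Some path therefore satisfies the conclusion of Lemma 3 and has at least $|I|/2$ indices in $I$ that are not bad. Apply Lemma 2 to these indices with $a=2000$ and $b=900$. This gives $\lfloor T/\Lambda\rfloor\le cL(k+1)$, and Theorem 5(iii) finishes the proof. ∎

*Proof of Theorem 2(b).* For the lower bound, present a shattered set and reveal $\pm\gamma$ with sign opposite to each prediction. This is consistent with a target by (6).

Suppose that the algorithm makes $n\ge1$ mistakes, at $x_1,\dots,x_n$. Let $w_t$ be its hypothesis after $t$ of them, and now put $d_t=w_t-w_{t-1}$. Then $|f_{d_s}(x_s)|\ge\gamma$, and $f_{d_t}(x_s)=0$ for $t>s$. It remains to find a weighting for Lemma 2.

Since $0\le\omega(u)\le|u|\ln(1+|u|)$, the numbers $\Omega_t=\Omega(w_t)$ lie in $[0,2\Lambda]$. Put $u_t=\Delta_{w_t}/D$ and $q_t=\sqrt{1+|u_t|}$. For $s<t$, the vector $w_t$ is feasible for the convex program solved by $w_s$. First order optimality and $\omega''(u)=1/(1+|u|)$ give

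$$\Omega_t-\Omega_s\ \ge\ \frac{\|w_t-w_s\|^2}{C^2}+\mathbb E_P\frac{(u_t-u_s)^2}{2\max(q_s,q_t)^2}\ \ge\ \tfrac12\,\mathbb E_P(q_t-q_s)^2. \tag{7}$$

Let $J=\lfloor\log_2n\rfloor+1$ and $m=\lfloor n/(2\Lambda J)\rfloor$. Over some interval $I=(t_0,t_0+m]$ the value $\Omega_t$ rises by at most $1/J$. We bound $q=\max_{t_0\le t\le t_0+m}q_t$ by the Rademacher–Menshov argument. Every initial segment of $I$ is a union of dyadic blocks, with at most one of each of $J$ lengths. For a fixed length, (7) shows that the squared increments of $q_t$ over the blocks have total expectation at most $2/J$. Hence

$$\|q\|_{L_2(P)}\le\|q_{t_0}\|_{L_2(P)}+J\sqrt{2/J}\le\sqrt2+\sqrt{2J}\le\sqrt{8J}.$$

Take $\rho=q^2/\mathbb E_Pq^2$. The first inequality in (7) gives $\|d_t\|_\rho^2\le16J(\Omega_t-\Omega_{t-1})$ for $t\in I$, so $\sum_{t\in I}\|d_t\|_\rho^2\le16$. Lemma 2 yields $m\le cL(k+1)$. Thus $n\le cHJ$, which implies $n\le cH\ln(2H)$. ∎

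### 4.5 Learning in two stages

*Proof of Theorem 3.* (a) If $w\in\mathcal F$, then $\mathbb E_P\Delta_w^2\le rD^2$, so $\|w\|_{\mathbf 1}^2\le1+r$. Suppose that the ball shatters $n$ points. Choose $w(\sigma)$ in it as in (6), and put $v_j=\mathbb E[\sigma_jw(\sigma)]$. By Bessel's inequality these vectors show that the points are $(1+r)$-free. Now apply Lemma 1(i).

(b) Let view $A$ be a uniform $s\in\{\pm1\}^p$, and let view $B$ be $s$ with one uniformly chosen coordinate $j_0$ set to zero. Let $P$ be this distribution and $X$ its support. Use linear kernels with $C=\sqrt2$, $D=1/p$ and $\gamma=1/2$.

For each $i$, the vector $(e_i,e_i)$ lies in $\mathcal F$ and realises the label $s_i$. So $r\ge p$. We can choose $\lfloor\log_2p\rfloor$ inputs whose coordinates run through every sign pattern, so $h\ge\lfloor\log_2p\rfloor$.

For any $w\in\mathcal F$,

$$\Delta_w=w_{A,j_0}s_{j_0}+\sum_{j\ne j_0}(w_{A,j}-w_{B,j})s_j .$$

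The mean modulus of a linear form in independent signs is at least the modulus of each coefficient. Averaging over $j_0$ gives $\|w_A\|_1\le1$ and $|w_{A,j}-w_{B,j}|\le1/(p-1)$ for every $j$. Hence $|\Delta_w|\le3$ and $|f_w|\le2$. This gives $r\le3p$, and $k\le16$ by (3).

Now fix the training inputs and random bits of a learner of width $m$. Its functions $g_1,\dots,g_m$ are the same for all $p$ targets $s_i$. Its $p$ predictions at a test point are therefore the signs of $p$ fixed affine functions at one point of $\mathbb R^m$. By the Sauer–Shelah lemma they form at most $(ep/(m+1))^{m+1}$ patterns.

The vector of true labels is uniform. By Hoeffding's inequality it lies within Hamming distance $p/4$ of a given pattern with probability at most $e^{-p/8}$. For $p\ge100(m+1)$, the union bound over patterns is below $1/5$. The error averaged over the targets is then at least $\frac45\cdot\frac14=\frac15$. Averaging over the training inputs and random bits proves the claim. ∎

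### 4.6 Empirical Rademacher complexity of $\mathcal F$

*Proof of Theorem 4.* Concavity follows from (2) and the convexity of matrix inversion. Let $\rho$ be the maximiser and define

$$v(x)=\frac{Q_\rho^{-1}\phi(x)}C,\qquad u_i(x)=\frac{\langle\psi(z_i),Q_\rho^{-1}\phi(x)\rangle}{D\rho_i}.$$

Expanding $\langle Q_\rho w,Q_\rho^{-1}\phi(x)\rangle$ and $\|Q_\rho^{-1}\phi(x)\|_\rho^2$ gives

$$f_w(x)=\Big\langle\frac wC,v(x)\Big\rangle+\sum_i\frac{\Delta_w(z_i)}{ND}\,u_i(x),\qquad \kappa_\rho(x,x)=\|v(x)\|^2+\frac1N\sum_i\rho_iu_i(x)^2 .$$

The first identity shows that $f_w\in\mathcal G$ whenever $w\in\mathcal F$.

Put $U_i=\sum_ju_i(x_j)^2$. The derivative of the objective in $\rho_i$ is $U_i/N$. First order optimality against the feasible weighting $\frac12\mathbf 1+\frac N2e_i$, followed by the second identity, gives

$$\tfrac12U_i\le\frac1N\sum_{i'}\rho_{i'}U_{i'}\le\tau .$$

The second identity also gives $\sum_j\|v(x_j)\|^2\le\tau$. By the standard bound for a maximum of Rademacher sums,

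$$\frac\ell2\hat R_\ell(\mathcal G)=\mathbb E\Big\|\sum_j\sigma_jv(x_j)\Big\|+\mathbb E\max_i\Big|\sum_j\sigma_ju_i(x_j)\Big|\le\sqrt\tau+\sqrt{2\tau\cdot2\ln2N}.$$

For the lower bound, (1) and the Khintchine–Kahane inequality [16] give

$$\frac\ell2\hat R_\ell(\mathcal F)\ge\mathbb E\Big\|\sum_j\sigma_jQ_\rho^{-1/2}\phi(x_j)\Big\|\ge\sqrt{\tau/2}.$$

For sharpness take linear kernels in dimension $p=2^\ell$, the pool of $N=2p$ pairs $(e_i,0)$ and $(0,e_i)$, and $C=\sqrt2$, $D=1/p$. Let $x_j=(s^j,s^j)$, where the coordinates of $s^1,\dots,s^\ell\in\{\pm1\}^p$ run through every sign pattern. Then $|f_w(x_j)|\le1$ on $\mathcal F$, so $\tau\le\ell$. The vectors $(e_i,e_i)$ give $\hat R_\ell(\mathcal F)=2$. This exceeds $2\sqrt\tau/\ell$ by a factor of at least $\sqrt{\log_2(N/2)}$. ∎

## 5 Conclusions

Up to logarithms, the number of labels needed after imposing 1-norm agreement is the number of strongly correlated directions under the least favourable weighting of the data. SVM-2K attains this number without knowing the weighting, whereas a kernel fixed in advance may need exponentially more. The general bounds use only that $f_w$ and $\Delta_w$ are bounded linear maps of $w$. They therefore also cover prediction from one view, more than two views, total variation on graphs and other generalised lasso constraints.

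The optimality proved here is distribution-free: the pool and the domain are arbitrary and fixed, and the labelled distribution is the worst one on that domain. We do not determine the minimax error for a single known input marginal. Nor do we give a polynomial time method for computing $k$ or for attaining Theorem 2(a) from binary feedback. These questions remain open.
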